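# EXACT LIMITS OF POLYNOMIAL APPROXIMATION ALGORITHMS FOR CONSTRAINT EXPRESSIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

For a finite set ψ of Boolean relations, let τ_ψ(n) be the largest fraction of clauses that can be satisfied in every ψ-formula with n variables, and let τ_ψ be its limit. Lieberherr's algorithm MAXMEAN* attains τ_ψ(n). We construct sets ψ for which this guarantee cannot be improved by a single clause, even on satisfiable formulas, unless P = NP. For these sets it is NP-hard to distinguish satisfiable formulas from formulas whose optimum is exactly τ_ψ(n).

Such a set exists with τ_ψ = α for every algebraic number α in (0,1). Hence each of these numbers is the exact approximation threshold of a Boolean constraint satisfaction problem.

We also show that the largest algebraic degree of τ_ψ for relations of rank at most r is $2^{\Theta(r)}$. The minimal polynomial of τ_ψ can be computed in polynomial time from the truth tables. Its coefficients cannot be listed in polynomial time from the numbers of accepted tuples of each weight, although these numbers determine τ_ψ.

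## 1. Introduction

A ψ-formula is a sequence of clauses, each of which applies a relation from ψ to distinct, non-negated variables. Algorithm MAXMEAN* of [Lieberherr (1982)] satisfies at least the fraction τ_ψ(n) ≥ τ_ψ of the clauses of any ψ-formula with n variables. The analysis in [Lieberherr/Vavasis (1983)] leaves three questions.

1. Can a polynomial algorithm guarantee more than the fraction τ_ψ of the *optimum*?
2. What kind of number is τ_ψ? It is conjectured there to be algebraic.
3. Can an irreducible polynomial for τ_ψ be found efficiently?

The answer to the first question depends on ψ. It is yes for MAX CUT [Goemans/Williamson (1995)]. For clauses that are disjunctions of exactly three literals it is no, unless P = NP [Håstad (2001)]. For relations without negations, [Austrin/Håstad (2013)] give a general sufficient condition for the answer no. Their proof uses the Unique Games Conjecture, of which a proof has been announced [OpenAI (2026)].

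These lower bounds separate optimum 1, or 1−ε, from optimum τ_ψ+ε. For 3-SAT the error ε can tend slowly to 0 [Moshkovitz/Raz (2010)]. If ψ is closed under renaming, that is, under negating arguments, the error cannot be removed unless P = NP. In that case a formula has optimum τ_ψ only if all assignments satisfy equally many clauses, and this is easy to test (see [Alon et al. (2011)] for much more).

Our first result is that without renaming the error can be zero. Call a relation *proper* if it rejects both constant tuples, accepts a tuple with exactly one 1, and accepts a tuple with exactly one 0. The relations of MAX CUT and SET SPLITTING are proper. In Section 3 we enlarge any finite set of proper relations, without changing τ_ψ(n) for large n, so that the best and the worst formulas with n variables are NP-hard to tell apart. The reduction uses only the PCP theorem.

In Section 4 we show that every algebraic number in (0,1) is the threshold of a proper relation. Algebraicity of τ_ψ itself follows from quantifier elimination, so the conjecture is true and cannot be sharpened in that interval. We know of no earlier result that realizes all these numbers as approximation thresholds, even with an error ε. Results of a similar form concern values of recursive games [Asadi/Chatterjee (2026)] and degrees of Turán densities [Liu/Pikhurko (2023)].

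Section 5 answers the third question. Its main part is a set of O(r) relations of rank r whose threshold has degree $2^{\Omega(r)}$. Large degrees are known for generic semidefinite programs [Nie/Ranestad/Sturmfels (2010)]. Genericity is not available here, since there are only finitely many relations of each rank.

## 2. Formulas and Mean Polynomials

We identify a relation of rank r with a function $\{0,1\}^r\to\{0,1\}$. Clauses may be repeated but carry no weights. We write sat(S,x) for the fraction of clauses of S satisfied by x, and opt(S) for its maximum. Then τ_ψ(n) is the infimum of opt(S) over the ψ-formulas with n variables, and τ_ψ is the infimum over all ψ-formulas. The number of ones in x is its *weight* |x|.

The *mean polynomial* of a function $f:\{0,1\}^r\to\mathbb R$ is its expectation when each variable is 1 independently with probability p:

$$g_f(p)=\sum_{j=0}^r a_j\,p^j(1-p)^{r-j},\qquad a_j=\sum_{|x|=j}f(x).$$

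For a relation we call the $a_j$ its *weight counts*. Any integers with $0\le a_j\le\binom rj$ are the weight counts of some relation.

A polynomial h of degree at most N has a unique Bernstein expansion

$$h(p)=\sum_{j=0}^N h^{[N]}(j)\binom Nj p^j(1-p)^{N-j}.$$

For $h=p^i$ we have $h^{[N]}(j)=\binom ji/\binom Ni$. We use this formula to regard $h^{[N]}$ as a polynomial in j. The following facts are immediate.

**(B1)** If f has N variables, then $g_f^{[N]}(j)$ is the average of f over the tuples of weight j. The function $x\mapsto h^{[N]}(|x|)$ on $\{0,1\}^N$ has mean polynomial h.

**(B2)** On polynomials of bounded degree, the linear map $h(p)\mapsto h^{[N]}(Np)$ differs from the identity by O(1/N). It preserves the values at p = 0 and p = 1.

**(B3)** If $x\in\{0,1\}^n$ and n ≥ N, then the average of $h^{[N]}(|x_X|)$ over all sets X of N coordinates is $h^{[n]}(|x|)$.

For a probability vector λ on ψ, put $g_\lambda=\sum_R\lambda_Rg_R$. The next lemma is the symmetrization argument of [Lieberherr (1982)].

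**Lemma 2.1**

If n is at least the largest rank in ψ, then

$$\tau_\psi(n)=\min_\lambda\max_{k\in\{0,\dots,n\}}g_\lambda^{[n]}(k).$$

Moreover $\tau_\psi=\min_\lambda\max_{0\le p\le1}g_\lambda(p)$ and $\tau_\psi\le\tau_\psi(n)\le\tau_\psi+O(1/n)$.

*Proof.* Let the relations occur in S in proportions λ. Then sat(S,·) has mean polynomial $g_\lambda$, and its average on weight k is $g_\lambda^{[n]}(k)$. This gives both lower bounds. For rational λ, apply each R to all tuples of distinct variables, with total multiplicity proportional to $\lambda_R$. Then $\mathrm{sat}(S,x)=g_\lambda^{[n]}(|x|)$. This gives the first formula, and (B2) gives the rest. ∎

The guarantee of MAXMEAN* on a formula S with proportions λ is the fraction $\mathrm{maxmean}(S)=\max_kg_\lambda^{[n]}(k)$.

We need a uniform version of the positivity theorem of Bernstein and Pólya. That theorem is used in [Mossel/Peres (2005)] to realize prescribed functions as acceptance probabilities, and it plays the same role here.

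**Lemma 2.2**

Fix γ > 0 and bounds on the degree and the coefficients of h. For all sufficiently large N, if h ≥ γp(1−p) on [0,1], then $h^{[N]}(j)\ge\gamma/(4N)$ for all integers 0 < j < N.

*Proof.* By (B2), $h^{[N]}(Np)-h(p)$ is p(1−p) times a polynomial with coefficients O(1/N). Thus $h^{[N]}(Np)\ge\gamma p(1-p)/2$ on [0,1] for large N. Put p = j/N. ∎

## 3. Exact Optimality of MAXMEAN*

Absolute P-optimality, as proved in [Lieberherr/Vavasis (1983)], says that it is hard to decide whether opt(S) > maxmean(S). That result uses a Turing reduction and requires closure under renaming. For the sets constructed here we obtain a many-one reduction with the largest possible gap.

Let $\psi^r$ be the set of all relations of rank at most r whose mean polynomial is that of a member of ψ. If r is at least the largest rank in ψ, then $\psi\subseteq\psi^r$, and by Lemma 2.1 we have $\tau_{\psi^r}(n)=\tau_\psi(n)$ for n ≥ r.

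**Theorem 3.1**

Let ψ be a finite nonempty set of proper relations, and let r be a sufficiently large constant. Given a $\psi^r$-formula S with n ≥ r variables and maxmean(S) = τ_ψ(n), it is NP-hard to distinguish

$$\mathrm{opt}(S)=1\qquad\text{from}\qquad\mathrm{opt}(S)=\tau_\psi(n).$$

The fully symmetric formula of Lemma 2.1 falls short of τ_ψ(n) by an amount W(k) ≥ 0 on weight k. We add a hard instance to its objective function after multiplying that instance by W(k). Nothing is then gained at the optimal weights. The main work is to show that the sum is again the objective function of a formula.

Throughout this section, constants depend only on ψ. Let d be the largest rank in ψ. By properness there is an η in (0,1) such that every $g=g_R$, R ∈ ψ, satisfies

$$\eta\,p(1-p)\le g(p)\le\min\{1-\eta,\ d(1-p)\}\quad\text{on }[0,1].\tag{1}$$

In particular τ := τ_ψ > 0.

### 3.1 The source problem

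We use the following form of the PCP theorem [Feige (1998)]. Consider CNF formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some ε₀ > 0 it is NP-hard to distinguish satisfiable formulas of this kind from those with optimum at most 1−ε₀.

Introduce one variable for each literal. Replace each clause by the 6-tuple consisting of its three literals followed by their negations. On this tuple impose $y_1\vee y_2\vee y_3$ and $y_i\ne y_{i+3}$ for i = 1,2,3. Take L disjoint copies of this instance, where $(1-\varepsilon_0)^L\le\tau/2$, and form all conjunctions of one constraint from each copy.

We obtain a fixed relation Γ of rank ℓ = 6L, a set Y of n₁ variables, and a family 𝒞 of ℓ-tuples of distinct variables. They have the following properties.

a) All variables of Y occur in equally many tuples.

b) Every tuple accepted by Γ has weight ℓ/2, and $\pi:=g_\Gamma\le4p^2(1-p)^2$ on [0,1].

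c) It is NP-hard to distinguish the *yes case*, in which some assignment satisfies Γ on all tuples of 𝒞, from the *no case*, in which every assignment satisfies it on at most the fraction τ/2.

Add a set V of n₀ = Kn₁ new variables, and put n = n₀+n₁. The large integer constant K is chosen last, and no other constant depends on it. Let t = τ_ψ(n), and let (λ,t) be an optimal vertex of the linear program in Lemma 2.1. Put

$$w=t-g_\lambda,\qquad W=w^{[n]}.$$

Then W(k) ≥ 0 for k = 0,…,n. Hence 0 ≤ w ≤ t on [0,1]. Also w(0) = w(1) = t and τ ≤ t ≤ 1.

### 3.2 A family of polynomials

Put ε = η/8, b = ⌈16d/η⌉ and c = 1/t − ε/2. For $y\in\{0,1\}^\ell$ let $\bar y=|y|/\ell$ and

$$\Psi_y(p)=\varepsilon(\bar y-p)(1-2p)+c\,p^b\big(\Gamma(y)-\pi(p)\big).$$

If the entries of y are independently 1 with probability p, then

$$\mathbb E_y\Psi_y(p)=0.\tag{2}$$

Fix R ∈ ψ, write $g=g_R$, and put $G_y=g+w\Psi_y$. These polynomials have bounded coefficients and degree at most d′ = d+b+ℓ.

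**Lemma 3.2**

There are constants N ≥ d′+(d+1)ℓ and γ > 0 such that, for every y and j = 0,…,N, the number $G_y^{[N]}(j)$

- lies in [0,1];
- is at least γ, unless (j,y) is (0, 0…0) or (N, 1…1);
- is at most 1−γ, unless j = N and Γ(y) = 1.

*Proof.* We first show that $G_y$ and $1-G_y$ are both at least ηp(1−p)/4 on [0,1]. We use wc ≤ 1 and the identity

$$(\bar y-p)(1-2p)=D-2p(1-p),\qquad D=p(1-\bar y)+(1-p)\bar y\in[0,1].\tag{3}$$

Since $p^b(1-p)\le1/b$, we have

$$G_y\ge g-2\varepsilon p(1-p)-p^b\pi\ge(\eta-2\varepsilon-4/b)\,p(1-p)\ge\tfrac\eta2\,p(1-p).$$

If Γ(y) = 0, then $G_y\le1-\eta+\varepsilon$. If Γ(y) = 1, then D = 1/2, so $G_y\le g+t\varepsilon/2+(1-t\varepsilon/2)p^b$. Therefore

$$1-G_y\ge(1-\varepsilon)(1-p^b)-g.$$

We claim that $g\le(1-\eta/2)(1-p^b)$. If $p^b\le\eta/2$, this follows from g ≤ 1−η. Otherwise $1-p^b\ge b(1-p)\eta/2\ge8g$ by (1). This proves the claim, and it gives $1-G_y\ge(3\eta/8)(1-p)$.

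Lemma 2.2 now settles the indices 0 < j < N. The remaining coefficients are

$$G_y(0)=t\varepsilon\bar y,\qquad G_y(1)=t\varepsilon(1-\bar y)+tc\,\Gamma(y).$$

The second equals 1 when Γ(y) = 1. The assertions for j = 0 and j = N follow. ∎

### 3.3 The objective function

For an assignment x to V ∪ Y, let k = |x| and $k_0=|x_V|$. Let $x_C$ be the restriction of x to C ∈ 𝒞. All expectations over tuples and sets below are uniform. Define

$$\Phi_C(x)=\Psi_{x_C}^{[n_0]}(k_0),\qquad\Phi=\mathbb E_C\Phi_C,$$

$$f_R(x)=g^{[n]}(k)+\kappa_R\,W(k)\,\Phi(x),$$

where

$$k^*=n-n_1/2,\qquad\kappa_R=\frac{t\,\big(1-g^{[n]}(k^*)\big)}{W(k^*)}.$$

By (B2), $g^{[n]}(k^*)=O(1/K)$ and $W(k^*)=t+O(1/K)$. Hence $\kappa_R=1+O(1/K)$.

By (B1) and (2), Φ has mean polynomial 0. It therefore has average 0 on every weight, and so does W(k)Φ. Thus $f_R$ has mean polynomial g.

**Lemma 3.3**

Let r ≥ N+(d+1)ℓ, and let K be sufficiently large. Then $f_R$ is a convex combination of clauses whose relations have rank at most r and mean polynomial g. Every variable occurs in the combination. Its coefficients can be computed in polynomial time and have a common denominator $n^{O(1)}$.

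*Proof.* An error term O(1/K) for a polynomial refers to its coefficients.

*Step 1: Splitting $f_R$ into functions of few variables of Y.* Put $\delta_C=|x_C|/\ell-1/2$ and $\delta=\mathbb E_C\delta_C$. By property a),

$$k=k_0+n_1/2+n_1\delta.$$

Substitute this expression for k and expand in δ:

$$g^{[n]}(k)=\sum_{j=0}^du_j\,\delta^j,\qquad\kappa_RW(k)=\sum_{j=0}^dv_j\,\delta^j.$$

Here $u_j$ and $v_j$ are polynomials of degree at most d in $p=k_0/n_0$. Since k/n = (Kp+1/2+δ)/(K+1), fact (B2) gives

$$u_0=g+O(1/K),\qquad v_0=w+O(1/K),\qquad u_j,v_j=O(1/K)\quad(j\ge1).$$

For $H=(C_0,\dots,C_d)\in\mathcal C^{d+1}$ define

$$F_H=u_0+\frac{v_0}{d+1}\sum_{i=0}^d\Phi_{C_i}+\sum_{j=1}^d\big(u_j+v_j\Phi_{C_0}\big)\,\delta_{C_1}\cdots\delta_{C_j}.$$

The components of a uniform H are independent, so $\mathbb E_HF_H=f_R$.

Let $Z_H\subseteq Y$ be the set of variables in H, and fix an assignment z to $Z_H$. Then $F_H$ is a polynomial in $k_0/n_0$ of degree at most d′. It differs by O(1/K) from

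$$\bar G_z=\frac1{d+1}\sum_{i=0}^dG_{z_{C_i}}.$$

Inverting the map in (B2), we can write $F_H=A_{H,z}^{[n_0]}(k_0)$, where $A_{H,z}=\bar G_z+O(1/K)$ has degree at most d′.

*Step 2: Correcting the mean polynomials.* Put

$$\sigma_H=g_{F_H}-g=\sum_zp^{|z|}(1-p)^{|Z_H|-|z|}A_{H,z}(p)-g(p).$$

This polynomial has degree at most N. If $A_{H,z}$ is replaced by $\bar G_z$, the right side vanishes by (2). Hence $\sigma_H=O(1/K)$. Also $\mathbb E_H\sigma_H=0$, because $f_R$ has mean polynomial g.

The numbers $\sigma_H(0)$ and $\sigma_H(1)$ are the values of $F_H$ at the two constant assignments. They do not depend on H, so both are 0.

For $\xi\in\{0,1\}^N$ define

$$\varphi_H(\xi,z)=(A_{H,z}-\sigma_H)^{[N]}(|\xi|).$$

This function has $N+|Z_H|\le r$ variables, and its mean polynomial is exactly g. Let X range over the N-element subsets of V. By (B3),

$$\mathbb E_H\mathbb E_X\,\varphi_H(x_X,x_{Z_H})=\mathbb E_H\big[F_H(x)-\sigma_H^{[n_0]}(k_0)\big]=f_R(x).\tag{4}$$

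*Step 3: The values of $\varphi_H$ lie in [0,1].* There are three kinds of input.

- At the two constant inputs the values are g(0) = g(1) = 0.
- Suppose that ξ = 1…1 and z satisfies Γ on every $C_i$. Then the value is $A_{H,z}(1)$, which is the value of $F_H$ at k₀ = n₀. There $\delta_{C_i}=0$ and $\Phi_{C_i}=\varepsilon/2+c=1/t$ for all i. So the value is $g^{[n]}(k^*)+\kappa_RW(k^*)/t=1$.
- At every other input, Lemma 3.2 places $\bar G_z^{[N]}(|\xi|)$ between γ/(d+1) and 1−γ/(d+1). The value of $\varphi_H$ differs from this number by O(1/K). It lies in [0,1] when K is large.

*Step 4: Passing to relations.* Consider all [0,1]-valued functions of $N+|Z_H|$ Boolean variables with mean polynomial g. They are described by prescribing the sum of the values on each weight. These sums are integers, since g ∈ ℤ[p]. A vertex of this polytope has no fractional value: otherwise it would have two on the same weight, and these could be moved in opposite directions. So $\varphi_H$ is a convex combination of relations with mean polynomial g. Inserting this into (4) gives the required combination, and every variable occurs in it.

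Order $Z_H$ by first occurrence in H. Then $\varphi_H$ depends on H only through the pattern of equalities among its (d+1)ℓ entries. Thus only a bounded number of functions have to be decomposed. The vertex (λ,t) and each decomposition solve linear systems of bounded size, which can be found by enumeration in polynomial time. All their entries result from boundedly many arithmetic operations on integers of size $n^{O(1)}$. There are $n^{O(1)}$ pairs (H,X). This proves the last assertion. ∎

*Proof of Theorem 3.1.* By Lemma 3.3, repeating clauses gives in polynomial time a $\psi^r$-formula S with n variables and

$$\mathrm{sat}(S,x)=\sum_R\lambda_Rf_R(x).$$

We take K ≥ r, so that n ≥ r. The mean polynomial of this function is $g_\lambda$, and hence maxmean(S) = t.

In the yes case, take a satisfying assignment to Y and set all variables of V to 1. Then k = k* and Φ = 1/t. Every $f_R$ takes the value 1, so S is satisfiable.

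In the no case, (3) gives $\Psi_y(p)\le\varepsilon+c\,\Gamma(y)$ on [0,1]. By (B2), every assignment satisfies

$$\Phi\le\varepsilon+c\tau/2+O(1/K)\le5/8+O(1/K).$$

For large K we get $\kappa_R\Phi\le1$ for all R. Since W(k) ≥ 0,

$$\mathrm{sat}(S,x)\le g_\lambda^{[n]}(k)+W(k)=t.$$

Hence opt(S) = t. ∎

## 4. The Set of P-optimal Thresholds

Earlier work computes τ_ψ for a given ψ. In this section we prescribe the threshold and construct the relation.

**Theorem 4.1**

For every algebraic number α in (0,1) there is a proper relation R with $\tau_{\{R\}}=\alpha$.

We need an integer polynomial with maximum α. If it takes the value α at an algebraic point, it takes conjugates of α at the conjugate points. These points must therefore be kept out of the relevant interval.

**Lemma 4.2**

There are $s_0\in(0,1/4)$ and $M,G_0\in\mathbb Z[s]$ such that

a) M(0) = 1, and s₀ is a simple root of M and its only root in [0,1/4];

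b) G₀(0) = 0, G₀(s₀) = α and G₀′(s₀) = 0.

*Proof.* Choose an algebraic integer θ > 0 which generates ℚ(α) and whose other real conjugates are negative. Such a θ exists for the following reason. The field is dense in ℚ(α)⊗ℝ, the sign conditions define a nonempty open cone, and the non-generators lie in finitely many proper subspaces. A generator in the cone can be multiplied by a positive integer to make it integral.

Let $m(z)=z^e+m_1z^{e-1}+\dots+m_e$ be the minimal polynomial of θ. Choose an integer D > 4/θ such that Dα and D/m′(θ) lie in ℤ[θ]. Put

$$s_0=\frac1{D\theta},\qquad M(s)=1+m_1Ds+\dots+m_e(Ds)^e.$$

The roots of M are the numbers 1/(Dθ′), where θ′ runs over the conjugates of θ. This proves a).

The ring ℤ[s₀] contains 1/θ = Ds₀. It therefore contains $\theta=-m_1-m_2/\theta-\dots-m_e/\theta^{e-1}$, and then 1/D = θs₀. Consequently it contains α and 1/m′(θ). It also contains the inverse of

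$$M'(s_0)=-D\,\theta^{2-e}m'(\theta).$$

Choose $U_1,U_2\in\mathbb Z[s]$ with $U_1(s_0)=\alpha$ and $U_2(s_0)=U_1'(s_0)/M'(s_0)$. Then $G_0=(U_1-MU_2)(1-M^2)$ satisfies b). ∎

*Proof of Theorem 4.1.* Choose a continuous function G* on [0,1/4] which equals s near 0, equals α−(s−s₀)² near s₀, and lies strictly between 0 and α except at 0 and s₀. For some γ > 0 we have

$$2\gamma s\le G^*(s)\le\alpha-\gamma(s-s_0)^2.$$

By Lemma 4.2 the function $H^*=(G^*-G_0)/(sM^2)$ extends continuously to [0,1/4], and H*(0) = 1−G₀′(0) is an integer. Extend it continuously to [0,1] with H*(1) = 0.

Following [Kantorovich (1931)], consider the integer polynomials

$$H(s)=\sum_{j=0}^N\Big\lfloor\tbinom NjH^*(j/N)\Big\rfloor s^j(1-s)^{N-j}.$$

They differ from the Bernstein approximations of H* by at most $\sum_{0<j<N}s^j(1-s)^{N-j}\le1/N$. Hence they converge uniformly to H*.

Put $G=G_0+sM^2H$. On [0,1/4] the factor sM² is at most a constant times min{s, (s−s₀)²}. For large N we therefore have |G−G*| ≤ γ·min{s, (s−s₀)²}. So γs ≤ G(s) ≤ α, and G(s₀) = α.

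The integer polynomial g(p) = G(p(1−p)) vanishes at 0 and 1, is at least γp(1−p), and has maximum α on [0,1]. Apply Lemma 2.2 to g and to 1−g. For large r the integers $a_j=\binom rjg^{[r]}(j)$ satisfy $0<a_j<\binom rj$ for 0 < j < r, while $a_0=a_r=0$. A relation with these weight counts is proper. By Lemma 2.1 its threshold is α. ∎

**Corollary 4.3**

For every algebraic α in (0,1) there is a finite set ψ of Boolean relations with τ_ψ = α and the following properties.

1. MAXMEAN* satisfies at least the fraction τ_ψ(n) ≥ α of the clauses of every ψ-formula with n variables.
2. It is NP-hard to distinguish satisfiable ψ-formulas from those with optimum exactly τ_ψ(n).

In particular, unless P = NP, the best constant approximation ratio achievable in polynomial time is α, even on satisfiable formulas.

*Proof.* Apply Theorem 3.1 to the relation of Theorem 4.1. For the last assertion use τ_ψ(n) = α+O(1/n). ∎

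## 5. Exact Computation of the Performance Bound

The linear program of [Lieberherr/Vavasis (1983)] approximates τ_ψ efficiently from the weight counts. In this section we show that the minimal polynomial can be far longer than that input.

**Theorem 5.1**

For every sufficiently large k there is a set ψ of at most 6k+2 proper relations of rank O(k) such that τ_ψ has degree $\binom{2k+1}k$ over ℚ. This number cannot be expressed by radicals.

The weight counts of this set occupy O(k³) bits. No polynomial algorithm can therefore list the coefficients of the minimal polynomial from them.

We force the optimal values of p to be k of the 2k+1 roots of an irreducible polynomial. The use of a large Galois group against rational positivity conditions is inspired by [Scheiderer (2016)]. Below, ‖h‖ is the sum of the absolute values of the coefficients of h, and constants in O(k) are absolute.

**Lemma 5.2**

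For large k there is a polynomial Q ∈ ℤ[p] of degree q = 2k+1, with Galois group $S_q$ and $\|Q\|\le2^{O(k)}$, which factors over ℝ as Q₁Q₂ so that

a) $Q_1=\prod_{j=1}^k(p-\rho_j)$ with real $\rho_j\in[7/16,9/16]$;

b) $|Q_1'(\rho_j)|\ge2^{-O(k)}$ for all j, and $|Q_2|\ge2^{-O(k)}$ on [0,1].

*Proof.* We use van der Waerden's classical construction. Take a monic E of degree q with coefficients in {0,…,29} whose irreducible factors have degree q modulo 2, degrees 1 and q−1 modulo 3, and degrees 2 and q−2 modulo 5. Consider any integer polynomial of degree q congruent to E modulo 30. Its Galois group is transitive and contains a (q−1)-cycle and a transposition. Hence the group is $S_q$.

Let $Q_0=T_k(32p-16)\,(p+1)^{k+1}$, where $T_k$ is the Chebyshev polynomial. The zeros $t_1,\dots,t_k$ of the first factor lie in [15/32,17/32] and are Ω(k⁻²) apart. Since $|T_k'|\ge k$ at the zeros of $T_k$, we have $\prod_{i\ne j}|t_j-t_i|\ge2^{-O(k)}$.

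On the circles $|p-t_j|=k^{-3}$ and |p+1| = 1/2 it follows that $|Q_0|\ge2^{-O(k)}$, while $|E|\le2^{O(k)}$. Put $Q=30\cdot2^{Ck}Q_0+E$ with a large integer constant C. By Rouché's theorem, Q has one root $\rho_j$ inside each small circle and k+1 roots inside the last circle. Each $\rho_j$ is real, because its disc is invariant under conjugation. Finally $|\rho_i-\rho_j|\ge|t_i-t_j|/2$, and the other roots have distance at least 1/2 from [0,1]. ∎

*Proof of Theorem 5.1.*

*Step 1: Positive weights with integer moments.* Let $L_1,\dots,L_k$ be the Lagrange basis for the nodes $\rho_j$. By Lemma 5.2 there is an integer $M_0\le2^{O(k)}$ exceeding every $\|L_j\|$. For 0 ≤ i < k, let $\Lambda_i$ be an integer nearest to $M_0\sum_j\rho_j^i$. Let Λ be the linear functional on polynomials of degree below k with $\Lambda(p^i)=\Lambda_i$. Then

$$\nu_j:=\Lambda(L_j)\ge M_0-\|L_j\|/2>0.$$

Write $\langle u\rangle=\sum_j\nu_ju(\rho_j)$. Then $\langle p^i\rangle=\Lambda_i$ for i < k. Let ℰ consist of the 3k+1 integer polynomials

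$$p^iQ\quad(0\le i\le q),\qquad\Lambda_0p^i-\Lambda_i\quad(1\le i<k).$$

Each e ∈ ℰ has degree at most 2q, norm at most $2^{O(k)}$, and ⟨e⟩ = 0.

*Step 2: The number z.* Let N be a power of two with C₁k ≤ N < 2C₁k. The constant C₁ is chosen last, and the constants in the estimates below do not depend on it. Put

$$a=N/2-q,\qquad\omega=(p(1-p))^a,\qquad s=\frac{p^N+(1-p)^N}2.$$

For $h_0\in\{0,1,p,\dots,p^{2k-1}\}$ consider

$$z=\frac{\langle s/\omega-h_0\rangle}{\langle1/\omega\rangle}.$$

Some choice of h₀ makes z irrational. Otherwise $\langle p^i\rangle/\langle1/\omega\rangle$ is rational for all i < 2k. Since ⟨1⟩ = Λ₀ is a positive integer, all these moments $\langle p^i\rangle$ are then rational. The weights are positive, so Q₁ is the unique monic polynomial of degree k with $\langle p^iQ_1\rangle=0$ for i < k. It would thus be rational, contrary to the irreducibility of Q. Fix an h₀ with z irrational.

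The number z is a symmetric rational function of $\rho_1,\dots,\rho_k$ over ℚ. Its stabilizer in $S_q$ therefore contains the maximal subgroup $S_k\times S_{k+1}$. Since z is irrational, the stabilizer equals this subgroup. So z has degree $\binom{2k+1}k$. The subgroup contains no nontrivial normal subgroup of $S_q$. Hence the normal closure of ℚ(z) has the unsolvable group $S_q$.

It remains to construct ψ with τ_ψ = 1/2 − z.

*Step 3: A polynomial minorant.* Put

$$T=(s-z)/\omega-h_0,\qquad B=(5/3)^{N/2}.$$

Then ⟨T⟩ = 0. The number z is a weighted average of the values of $s-\omega h_0$ at the nodes, so

$$-4^{-a}\le z\le s(9/16).\tag{5}$$

On the complex disc |p−1/2| ≤ 1/8 we have $|s|\le(5/8)^N$ and |p(1−p)| ≥ 15/64. With (5) this gives |T| ≤ 3B on the disc. Cauchy's estimate gives $|T'(\rho_j)|\le48B$. Define

$$v=\sum_jT(\rho_j)L_j,\qquad u=\sum_j\frac{T'(\rho_j)-v'(\rho_j)}{Q'(\rho_j)}L_j,\qquad U=T-v-Qu.$$

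The norms of u and v are at most $2^{O(k)}B$, and U vanishes to second order at each node.

The function U/Q₁² is analytic on the disc, and $|Q_1|\ge16^{-k}$ on its boundary. By the maximum principle and Lemma 5.2 b), we have $|U|\le2^{O(k)}BQ^2$ on [3/8,5/8].

On the rest of (0,1), inequality (5) gives s ≥ z, so T ≥ −1. There we have $U\ge-2^{O(k)}B$ and $Q^2\ge2^{-O(k)}$.

Consequently there is a positive $M_1\le2^{O(k)}B$ such that

$$h:=v+Q\,(u-M_1Q)\le T\quad\text{on }(0,1).\tag{6}$$

Write $v=\sum_{i<k}v_ip^i$. Since ⟨v⟩ = ⟨T⟩ = 0, we have $v=\sum_{i\ge1}(v_i/\Lambda_0)(\Lambda_0p^i-\Lambda_i)$. So h is a linear combination of ℰ in which the absolute values of the coefficients sum to at most an integer $M_2\le2^{O(k)}B$. In other words, h is a convex combination of the polynomials ±M₂e, e ∈ ℰ.

*Step 4: The relations.* For e ∈ ℰ put

$$g_{\pm e}=\tfrac12-s+\omega\,(h_0\pm M_2e).$$

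Expand this in the basis $p^j(1-p)^{N-j}$. The part 1/2 − s has coefficient 0 for j = 0 and j = N, and $\binom Nj/2$ otherwise. These are integers because N is a power of two.

The other part has integer coefficients of absolute value at most $2^{O(k)}B$, and they vanish unless a ≤ j ≤ N−a. In that range $\binom Nj/2\ge2^{a-1}=2^{N/2-q-1}$. Since 5/3 < 2, this exceeds $2^{O(k)}B$ when C₁ is large. Hence each $g_{\pm e}$ is the mean polynomial of a proper relation of rank N. Let ψ contain one such relation for each of them.

By (6), some convex combination of the $g_{\pm e}$ satisfies

$$g_\lambda=\tfrac12-s+\omega(h_0+h)\le\tfrac12-z$$

on (0,1), and by continuity on [0,1]. Conversely, choose $p=\rho_j$ with probability proportional to $\nu_j/\omega(\rho_j)$. Since ⟨e⟩ = 0, every $g_{\pm e}$ has expectation 1/2 − z. So every $g_\lambda$ has maximum at least 1/2 − z. Lemma 2.1 gives τ_ψ = 1/2 − z. ∎

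The matching upper bound is an application of standard tools.

**Theorem 5.3**

Let ψ consist of m relations of rank at most r. Then τ_ψ is algebraic of degree $2^{O(r)}$. Its minimal polynomial can be computed from the weight counts in time $m^{O(1)}2^{O(r)}$. This is polynomial in the total size of the truth tables.

*Proof.* By Carathéodory's theorem some subset of at most r+2 relations has the same threshold. By the Markov–Lukács theorem, a polynomial of degree at most 2r is nonnegative on [0,1] exactly if it equals A²+p(1−p)B² for real polynomials A, B of degree at most r. Summing over the subset, we see that t ≥ τ_ψ exactly if there are reals $u_R$ and such polynomials A, B with

$$\sum_Ru_R^2=1,\qquad t-\sum_Ru_R^2\,g_R=A^2+p(1-p)B^2.$$

Compare coefficients and add the squares of the resulting equations. This gives one quartic equation in t and O(r) further unknowns, with integer coefficients of O(r) bits.

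Eliminating one block of O(r) quantifiers from such an equation yields sign conditions on integer polynomials in t of degree and bit size $2^{O(r)}$ [Basu/Pollack/Roy (2006), Chapter 14]. The endpoint τ_ψ is a root of a nonzero one among them. The same bounds hold for its minimal polynomial, which is a factor.

The function $\lambda\mapsto\max_pg_\lambda(p)$ is convex and Lipschitz. It can be evaluated to any given number of bits in polynomial time by univariate root isolation. The ellipsoid method therefore computes τ_ψ to β bits in time polynomial in m, r and β [Grötschel/Lovász/Schrijver (1988)].

By [Kannan/Lenstra/Lovász (1988)], a minimal polynomial can be recovered in polynomial time from an approximation whose number of bits is polynomial in the degree and bit size. So $\beta=2^{O(r)}$ suffices. ∎

## Conclusion

For every finite set of proper relations there is a larger set with the same mean polynomials on which the guarantee of MAXMEAN* is exactly optimal, unless P = NP. The P-optimal thresholds in (0,1) are precisely the algebraic numbers in that interval, and their largest degree for rank at most r is $2^{\Theta(r)}$.

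The enlargement in Theorem 3.1 cannot be omitted, as MAX CUT shows. We have not determined whether a single relation can have the exact gap of that theorem. We also leave open whether properness can be weakened to cover EXACT COVER, whose mean polynomial has a multiple zero at p = 1 for rank at least 3.
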